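# The Exact Separation Threshold for Kernel-based Clustering under Non-parametric Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Vankadara, Bordt, von Luxburg and Ghoshdastidar (2021) showed that several kernel clustering algorithms recover the planted partition of a non-parametric mixture when the components are separated, in maximum mean discrepancy, by more than $4$ times their radius. We determine the best constant that any algorithm can achieve. For $K$ components in dimension at least two it is $\max\{3,\,2+2\cos(\pi/K)\}$, and on the line it is $3$ for every $K$. Below this constant the mixture need not be identifiable. Above it, the planted partition is recovered by kernel k-center, and also by a polynomial-time algorithm that needs no bandwidth. For fixed $K$, the failure probability of the latter has an exponent of optimal order. These results settle a conjecture of Vankadara et al. on kernel k-center.

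## 1 INTRODUCTION

Model-based clustering asks for the component of a mixture distribution that generated each point of a sample. When the components have no prescribed form, one mixture has many decompositions, and some further assumption must single out the true one (Teicher, 1963; Aragam et al., 2020). For kernel methods, a natural assumption is that the components are far apart in feature space relative to their own size. This paper determines how far apart they have to be.

The closest earlier work is that of Vankadara et al. (2021). Let $\Delta$ be the smallest distance between the kernel mean embeddings of two components, and let $r$ be the largest radius of a component around its embedding. They prove that kernel k-center, farthest-first k-means and linkage algorithms are consistent if $\Delta>4r$. They also prove that the last two need the constant $4$, and that no constant suffices for kernel k-means. For k-center they state that $3$ suffices when $K=2$, and they conjecture that $4$ cannot be improved for arbitrary $K$. Their lower bounds concern particular algorithms. We know of no later improvement of the constant in this model.

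Smaller constants are known under additional assumptions. For rotation-invariant clusters of equal size in Euclidean balls, convex relaxations can succeed well below $4$ (Nellore and Ward, 2015; Awasthi et al., 2015). Guarantees for less symmetric clusters depend on their relative sizes (Li et al., 2020; Li and Cao, 2026). Without such assumptions, Balcan et al. (2008) and Awasthi et al. (2012) find a stable clustering among the prunings of the single linkage tree. For centers that are not data points, the latter work requires each point to be three times closer to its own center than to any other. In terms of $\Delta$ and $r$ this again leads to the constant $4$.

### 1.1 Contributions

For $K\ge2$ components in $\mathbb R^d$, define

$$
C_K=\max\Big\{3,\;2+2\cos\frac{\pi}{K}\Big\},\qquad
C_{K,d}=\begin{cases}3,& d=1,\\ C_K,& d\ge 2.\end{cases}
$$

Thus $C_2=C_3=3$, $C_4\approx3.414$, $C_5\approx3.618$, $C_6\approx3.732$, and $C_K<4$ for every $K$.

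**The threshold for non-parametric clustering.**

1. We prove an **impossibility result for all algorithms** at every separation ratio below $C_{K,d}$.
2. We prove that **the constant $4$ can be replaced by $C_{K,d}$** for kernel k-center, for arbitrary component shapes and weights.
3. We give a **polynomial-time, bandwidth-free algorithm** with the same threshold. At ratio $C_{K,d}+\theta$ its failure probability decays exponentially in $n\theta$, where $n$ is the sample size. For fixed $K$ and small $\theta$, this exponent has the optimal order.

**Geometry and estimation.**

4. The main tool is a **rigidity theorem in Hilbert space**: if $K$ clusters of radius $r$ have means more than $C_Kr$ apart, they form the only partition into at most $K$ sets of diameter at most $2r$.
5. We deduce that $C_{K,d}$ is also the exact threshold for **identifiability and consistent estimation** of the mixing measure.

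## 2 FORMAL SETTING AND BACKGROUND

We use the model of Vankadara et al. (2021). Let $\mathcal P$ be the set of absolutely continuous probability measures on $\mathbb R^d$. A mixing measure $\Lambda=\sum_{k=1}^K\lambda_k\delta_{\gamma_k}\in\mathcal P_K^2$ has components $\gamma_k\in\mathcal P$ and positive weights that sum to one. The smallest weight is $\lambda_{\min}$, and the mixture distribution is $m(\Lambda)=\sum_k\lambda_k\gamma_k$. The number $K\ge2$ is known.

**Planted partition.** Independently for each $i\in[n]$, draw a label $\sigma^*(i)$ according to the weights and then a point $x_i\sim\gamma_{\sigma^*(i)}$. The planted clusters are $A_k=\{i:\sigma^*(i)=k\}$. An algorithm sees only the points. It *recovers* the planted partition if it returns these clusters up to relabelling.

**Background on kernels.** Fix $\zeta>0$. Let $\phi:\mathbb R^d\to\mathcal H$ be the feature map of the Gaussian kernel $\exp(-\|x-y\|^2/\zeta)$. The mean embedding of a probability measure $P$ is $\mu_P=\int\phi\,dP$. The maximum mean discrepancy $\rho(P,Q)=\|\mu_P-\mu_Q\|$ is a metric (Sriperumbudur et al., 2010).

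For $\beta>0$ put $\psi_x=N(x,\beta^2I)$. Lemma 1 of Vankadara et al. (2021) gives

$$
\rho^2(\psi_x,\psi_y)=2\Big(\frac{\zeta}{4\beta^2+\zeta}\Big)^{d/2}\Big(1-e^{-\|x-y\|^2/(4\beta^2+\zeta)}\Big).
\tag{1}
$$

So clustering with bandwidth $4\beta^2+\zeta$ amounts to clustering the vectors $\mu_{\psi_{x_i}}$. Both $\rho(\psi_x,\psi_y)$ and $\|\phi(x)-\phi(y)\|$ are strictly increasing functions of $\|x-y\|$.

**Separation.** Define

$$
\Delta(\Lambda)=\min_{k\ne l}\rho(\gamma_k,\gamma_l),\qquad
r(\Lambda)=\max_k\sup_{x\in\operatorname{supp}\gamma_k}\|\phi(x)-\mu_{\gamma_k}\|,\qquad
\kappa(\Lambda)=\frac{\Delta(\Lambda)}{r(\Lambda)}.
$$

We have $r(\Lambda)>0$ because no component is a point mass. For a partition $\sigma$, let $\widehat\gamma_{k,\sigma}$ be the average of the $\psi_{x_i}$ with $\sigma(i)=k$. Put $\widehat r_n=\max_i\rho(\psi_{x_i},\widehat\gamma_{\sigma^*(i),\sigma^*})$. The hypothesis of Vankadara et al. (2021, Theorem 2) is the case $c=4$ of the condition

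$$
\mathbb P\big(\Delta(\Lambda)>c\,\widehat r_n+\epsilon\big)\longrightarrow1\quad\text{for some }\epsilon>0.
\tag{2}
$$

**Lemma 1 (Population form of the condition).** *If $\beta\to0$ as $n\to\infty$, then $\max_k\rho(\widehat\gamma_{k,\sigma^*},\gamma_k)\to0$ and $\widehat r_n\to r(\Lambda)$ in probability. Consequently (2) holds if and only if $\kappa(\Lambda)>c$.*

## 3 RECOVERY GUARANTEES AT THE OPTIMAL SEPARATION

**Algorithms.** We analyze two algorithms.

- **Kernel k-center (CTR).** As in Vankadara et al. (2021), return a minimizer of $\max_i\rho(\psi_{x_i},\widehat\gamma_{\sigma(i),\sigma})$ over $\sigma:[n]\to[K]$.
- **Diameter selection (DIA).** Build a short list of partitions, and return one whose largest Euclidean cluster diameter is smallest. For $d\ge2$ and $K\ge6$, the list comes from stopping single linkage at $2K$ or fewer groups and merging pairs of groups along a matching. Appendix B describes all cases.

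Given the pairwise distances, DIA takes time $O(Kn^2)$ if $d=1$. If $d\ge2$, it takes time $O(n^{2K-2})$ for $K\le4$ and $O(n^2+K^4\log K)$ for $K\ge5$. It uses neither $\beta$ nor $\zeta$.

**Main results.** We begin with the limit that applies to every algorithm, randomized or not.

**Theorem 1 (Impossibility of recovery below $C_{K,d}$).** *Fix $K$, $d$, $\zeta$ and $\epsilon>0$. There are distinct $\Lambda,\Lambda'\in\mathcal P^2_K$, with all weights at least $1/(K+1)$, such that*

$$
m(\Lambda)=m(\Lambda')\qquad\text{and}\qquad\kappa(\Lambda),\,\kappa(\Lambda')>C_{K,d}-\epsilon .
$$

*For every $n$, every algorithm fails to recover the planted partition with probability at least $\frac12-e^{-n/(2K)}$ under one of them.*

For $d\ge2$ and $K\ge4$, the mixture is concentrated near the vertices of a regular $2K$-gon. The two mixing measures are the two ways to pair adjacent vertices. Our main theorem shows that no configuration is harder.

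**Theorem 2 (Sufficient conditions for consistency of CTR and DIA).** *Fix $\zeta>0$ and $\Lambda\in\mathcal P_K^2$.*

*(a) Let $\beta\to0$, and suppose that (2) holds with $c=C_{K,d}$. Then CTR and DIA recover the planted partition with probability tending to one.*

*(b) If $\kappa(\Lambda)\ge C_{K,d}+\theta$ with $0<\theta\le1$, then for every $n$,*

$$
\mathbb P(\text{DIA fails})\le3K\exp\Big(-\frac{n\lambda_{\min}\theta}{9K}\Big).
$$

Besides lowering the constant, part (a) drops the assumption $n\beta^d/\log n\to\infty$ made by Vankadara et al. The bound in part (b) does not depend on the dimension or the bandwidth. Its exponent is linear in $\theta$, whereas concentration of the empirical means would give $\theta^2$. The linear dependence cannot be improved.

**Theorem 3 (Necessary sample size above the threshold).** *Fix $K$, $d$, $\zeta$ and $0<\theta\le K^{-2}$. There are $\Lambda,\Lambda'\in\mathcal P^2_K$, with all weights at least $1/(K+1)$ and $\kappa(\Lambda),\kappa(\Lambda')>C_{K,d}+\theta$, such that for every $n\ge3K$ every algorithm fails with probability at least $\frac14e^{-2Kn\theta}$ under one of them.*

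Theorems 1 and 2 answer the k-center conjecture under both of its readings. In dimension $d\ge2$, no constant below $4$ works for all $K$ at once, since $C_K\to4$. For each fixed $K$, however, $4$ can be lowered, and the best value is $C_{K,d}$. All proofs are in the appendices.

## 4 RIGIDITY OF SEPARATED PARTITIONS IN FEATURE SPACE

When $\Delta>4r$, every distance within a cluster is smaller than every distance between clusters. Below $4$ this is false, and a wrong group of points can be tighter than a true cluster. We show that wrong groups cannot be assembled into a partition with only $K$ blocks.

This section is deterministic. Let $z_1,\dots,z_n$ be points of a Hilbert space, and let $A_1,\dots,A_K$ be a partition of $[n]$ into nonempty sets. Suppose that $r>0$ and $a_1,\dots,a_K$ satisfy

$$
\|z_i-a_k\|\le r\quad(i\in A_k),\qquad \|a_k-a_l\|\ge\Delta\quad(k\ne l).
\tag{3}
$$

The diameter of a set of indices is that of the corresponding points. The *lens* of two indices, possibly equal, is

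$$
L(i,j)=\{\ell:\ \max(\|z_\ell-z_i\|,\|z_\ell-z_j\|)\le\|z_i-z_j\|\}.
$$

**Lemma 2 (Every cluster is a lens).** *If $\Delta>3r$ and $i,j\in A_k$ attain the diameter of $A_k$, then $A_k=L(i,j)$.*

Let $\Pi$ be the orthogonal projection onto the affine hull of $a_1,\dots,a_K$, and put

$$
h=\max_k\operatorname{dist}\big(a_k,\operatorname{conv}\{\Pi z_i:i\in A_k\}\big).
$$

If each $a_k$ is the mean of its cluster, then $h=0$.

**Theorem 4 (Rigidity).** *Assume (3) and one of the following:*

*(i) $\Delta-2h>C_Kr$;*

*(ii) $\Delta-2h>3r$, and $\|z_i-z_j\|$ is a strictly increasing function of $|x_i-x_j|$ for some real numbers $x_1,\dots,x_n$.*

*Then $\{A_1,\dots,A_K\}$ is the only partition of $[n]$ into at most $K$ blocks of diameter at most $2r$.*

The idea for (i) is as follows. A competing partition cuts some clusters into pieces, and each piece must lean towards another cluster. The pieces of one cluster balance around its center, so that center cannot be a sharp corner of the convex hull of the centers involved. A covering theorem of Bezdek and Schneider (2010) shows that the corners of a polytope with at most $K$ vertices cannot all be so flat.

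## 5 CONSISTENT ESTIMATION OF THE MIXING MEASURE

**Estimation procedure.** Following Vankadara et al. (2021), a computed partition $\widehat\sigma$ defines the estimator

$$
\widehat\Lambda_n=\sum_k\frac{|\widehat\sigma^{-1}(k)|}{n}\,\delta_{\widehat\gamma_{k,\widehat\sigma}}.
$$

We measure its error in the Wasserstein distance $W_1$ with ground metric $\rho$.

**Identifiability.** A class of mixing measures is identifiable if $m$ is injective on it.

**Theorem 5 (Exact threshold for identifiability).** *If $\kappa(\Lambda)>C_{K,d}$ and $\beta\to0$, then the estimators defined by CTR and DIA satisfy $W_1(\widehat\Lambda_n,\Lambda)\to0$ in probability. The class $\{\Lambda\in\mathcal P_K^2:\kappa(\Lambda)>c\}$ is identifiable if and only if $c\ge C_{K,d}$.*

## 6 DISCUSSION AND FUTURE WORK

Farthest-first k-means and linkage need the ratio $4$ already for two components (Vankadara et al., 2021, Theorem 3), where the optimal ratio is $3$. On the line the optimal ratio stays at $3$ for all $K$. In higher dimensions the possible gain over $4$ shrinks like $\pi^2/K^2$, because the components can be arranged in a long closed chain.

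**Bandwidth and other kernels.** The output of DIA depends only on the order of the Euclidean distances. It is therefore enough that the separation condition hold for *some* bandwidth, which the user need not know. The proof of Theorem 2(b) applies unchanged to any continuous feature map for which $r(\Lambda)<\infty$ and feature distance is a strictly increasing function of Euclidean distance. This includes the Laplace kernel and the linear kernel.

**Open questions.** We do not decide whether consistent recovery is possible when $\kappa(\Lambda)$ equals $C_{K,d}$. The exponents in Theorems 2(b) and 3 agree in $n$ and $\theta$, but not in $K$. A quadratic-time algorithm at the threshold for $K=3,4$ would also be of interest.

## A Rigidity of separated partitions (Proofs of Lemma 2 and Theorem 4)

### A.1 Proof of Lemma 2

Clearly $A_k\subseteq L(i,j)$. Put $s=\|z_i-z_j\|/2$ and $b=(z_i+z_j)/2$. For every $y$,

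$$
\|y-b\|^2=\tfrac12\|y-z_i\|^2+\tfrac12\|y-z_j\|^2-s^2 .
$$

Hence $\|a_k-b\|^2\le r^2-s^2$, and $\|z_\ell-b\|^2\le3s^2$ for $\ell\in L(i,j)$. By Cauchy–Schwarz,

$$
\|z_\ell-a_k\|\le\sqrt3\,s+\sqrt{r^2-s^2}\le2r .
$$

Points of other clusters are at distance at least $\Delta-r>2r$ from $a_k$. So $\ell\in A_k$. ∎

### A.2 Two geometric tools

A *spherically convex body* is the intersection of the unit sphere of $\mathbb R^N$ with a closed convex cone that has nonempty interior and is not all of $\mathbb R^N$. Its *inradius* is the angular radius of the largest cap it contains. We use the following published result with $N\ge3$.

**Theorem 6 (Bezdek and Schneider, 2010).** *If finitely many spherically convex bodies cover the unit sphere, then their inradii sum to at least $\pi$.*

We also need a packing estimate. Let $v_1,\dots,v_q$, with $q\ge2$, have norms $c_i\le1$ and pairwise distances greater than $t>0$. The inequality $\sum_{i<j}\|v_i-v_j\|^2\le q\sum_ic_i^2$ gives

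$$
\frac{(q-1)t^2}{2}<\sum_ic_i^2\le q .
\tag{4}
$$

**Lemma 3 (Separated points lie near the sphere).** *In this situation, $\sum_i(1-c_i)<2-t$ in each of the following cases: (a) $q=2$; (b) $t\ge(1+\sqrt5)/2$; (c) $t=\sqrt2$.*

*Proof.* Case (a) is the triangle inequality, so assume $q\ge3$. In case (b) we have $t^2\ge t+1>2$, and (4) gives

$$
\sum_i(1-c_i)\le q-\sum_ic_i^2<q-\frac{(q-1)t^2}{2}\le3-t^2\le2-t .
$$

In case (c), put $y_i=1-c_i^2\ge0$, $Y=\sum_iy_i$ and $Z=(\sum_iy_i^2)^{1/2}$. We may assume $Z>0$. For all $i,j$ we have $\langle v_i,v_j\rangle\le\mathbf 1\{i=j\}-(y_i+y_j)/2$. So every vector $\xi$ with nonnegative entries satisfies

$$
0\le\Big\|\sum_i\xi_iv_i\Big\|^2\le\sum_i\xi_i^2-\Big(\sum_i\xi_i\Big)\Big(\sum_i\xi_iy_i\Big).
$$

Take $\xi_i=1/\sqrt q+y_i/Z$ and write $\omega=Y/(\sqrt q\,Z)$. The right side becomes $2(1+\omega)-\sqrt q\,Z(1+\omega)^2$. Therefore

$$
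Y+\sqrt q\,Z\le2 .
$$

Since $y_i\le Z\le Y\le\sqrt q\,Z$ and $q\ge3$, it follows that

$$
Y\le1,\qquad Z^2\le\frac{(2-Y)^2}{3},\qquad y_i\le\frac{2}{1+\sqrt3}<\frac34 .
$$

In particular $c_i>1/2$, and so

$$
1-c_i=\frac{y_i}{2}+\frac{y_i^2}{2(1+c_i)^2}\le\frac{y_i}2+\frac29y_i^2 .
$$

Summing gives $\sum_i(1-c_i)\le Y/2+\frac2{27}(2-Y)^2$. This function is convex in $Y\in[0,1]$, with endpoint values $8/27$ and $31/54$. Both are less than $0.58<2-\sqrt2$. ∎

### A.3 Proof of Theorem 4 under (i)

The clusters $A_k$ have diameter at most $2r$, so only uniqueness needs proof.

**Reduction.** Replace $z_i$ by $\Pi z_i$, and replace $a_k$ by its nearest point in $\operatorname{conv}\{\Pi z_i:i\in A_k\}$. Projections onto closed convex sets do not increase distances. So no block diameter increases, and each point remains within $r$ of its center. The new centers are at least $\Delta-2h$ apart. After rescaling, we may work in some $\mathbb R^N$ with $N\ge3$ and assume

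$$
r=1,\qquad a_k\in\operatorname{conv}\{z_i:i\in A_k\},\qquad\|a_k-a_l\|>2+t\quad(k\ne l),
$$

where $t=\max\{1,2\cos(\pi/K)\}$. Write $e_{kl}=(a_l-a_k)/\|a_l-a_k\|$.

Suppose that $\{B_j\}$ is a different partition into at most $K$ blocks of diameter at most $2$. Let $J(k)=\{j:B_j\cap A_k\neq\varnothing\}$, and let $J(I)=\bigcup_{k\in I}J(k)$.

**Step 1: the sets $J(k)$ are incomparable.** Let $k\ne l$. Since $a_k$ lies in the convex hull of its cluster, some $i\in A_k$ has $\langle z_i-a_k,e_{kl}\rangle\le0$. For this $i$,

$$
\|z_{i'}-z_i\|\ge\langle z_{i'}-z_i,e_{kl}\rangle\ge\|a_l-a_k\|-1>2\qquad\text{for all }i'\in A_l .
\tag{5}
$$

The block containing $i$ therefore misses $A_l$. Thus $J(k)\not\subseteq J(l)$. This step uses only that the centers are more than $3$ apart.

**Step 2: a minimal family of split clusters.** If $J(k)=\{j\}$, then Step 1 gives $B_j=A_k$. Discard all such clusters together with their blocks. The remaining set $I_0$ of clusters is nonempty, because the partitions differ, and it satisfies $|J(I_0)|\le|I_0|$.

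Choose an inclusion-minimal nonempty $I\subseteq I_0$ with $|J(I)|\le|I|$, and put $\nu=|I|$. Each $k\in I$ has $|J(k)|\ge2$, so $2\le\nu\le K$. For $j\in J(I)$ let $I_j=\{k\in I:j\in J(k)\}$. Then $|I_j|\ge2$, since $I_j=\{k\}$ would make $I\setminus\{k\}$ a smaller admissible set.

If $K\le3$, then $|I_j|=2$ for every $j$. Indeed, the sets $J(k)$, $k\in I$, are $\nu$ incomparable subsets, each of size at least two, of a set of size at most $\nu$. This is impossible for $\nu=2$. For $\nu=3$ they must be the three pairs in a three-element set.

**Step 3: balanced unit vectors.** Fix $k\in I$. Write $a_k$ as a convex combination of the points of its cluster, and group the terms by block. This gives weights $w_{kj}\ge0$ that sum to one and vectors $u_{kj}$, for $j\in J(k)$, with

$$
a_k+u_{kj}\in\operatorname{conv}\{z_i:i\in A_k\cap B_j\},\qquad\|u_{kj}\|\le1,\qquad\sum_jw_{kj}u_{kj}=0 .
$$

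If $w_{kj}=0$, we use any point of $A_k\cap B_j$.

For distinct $k,l\in I_j$, the points $a_k+u_{kj}$ and $a_l+u_{lj}$ lie in the convex hull of one block, so they are at most $2$ apart. Taking the inner product of their difference with $e_{kl}$ gives

$$
\langle u_{kj},e_{kl}\rangle+\langle u_{lj},e_{lk}\rangle\ge\|a_k-a_l\|-2>t .
\tag{6}
$$

Each term on the left is at most $1\le t$, so both terms are positive. As $|I_j|\ge2$, every $u_{kj}$ occurs in such an inequality. Hence every $u_{kj}$ is nonzero, and (6) remains true when all of them are rescaled to unit length.

We make this rescaling and adjust the weights. From now on,

$$
\|u_{kj}\|=1,\qquad\sum_jp_{kj}u_{kj}=0,\qquad\sum_jp_{kj}=1,\qquad0\le p_{kj}\le\tfrac12 .
\tag{7}
$$

The last bound holds because $p_{kj}=\|\sum_{j'\ne j}p_{kj'}u_{kj'}\|\le1-p_{kj}$.

**Step 4: a lower bound from the blocks.** Let $T_k$ be the convex cone generated by $\{e_{kl}:l\in I\setminus\{k\}\}$. Let $v_{kj}$ be the projection of $u_{kj}$ onto $T_k$, and put $c_{kj}=\|v_{kj}\|\le1$. Projection onto a closed convex cone satisfies

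$$
\langle u_{kj},v_{kj}\rangle=c_{kj}^2,\qquad\langle v_{kj},f\rangle\ge\langle u_{kj},f\rangle\quad(f\in T_k).
$$

By Step 3, $c_{kj}>0$. By (6), $\|v_{kj}-v_{lj}\|\ge\langle v_{kj}-v_{lj},e_{kl}\rangle>t$ for distinct $k,l\in I_j$.

Apply Lemma 3 to $(v_{kj})_{k\in I_j}$. Case (a) applies if $K\le3$, and case (c) if $K=4$. Case (b) applies if $K\ge5$, since $2\cos(\pi/5)=(1+\sqrt5)/2$. Together with (7), this gives

$$
\sum_{k\in I}\sum_{j\in J(k)}p_{kj}(1-c_{kj})\le\frac12\sum_{j\in J(I)}\sum_{k\in I_j}(1-c_{kj})<\frac{\nu(2-t)}2 .
$$

Equivalently,

$$
\sum_{k\in I}\sum_{j\in J(k)}p_{kj}c_{kj}>\frac{\nu t}2 .
\tag{8}
$$

**Step 5: an upper bound from the centers.** For $k\in I$, let $S_k$ be the set of unit vectors $w$ with $\langle w,f\rangle\le0$ for all $f\in T_k$. These sets cover the sphere, because $w\in S_k$ whenever $k$ maximizes $\langle w,a_k\rangle$ over $I$. They are closed, so those with nonempty interior already cover the sphere. Each of those is a spherically convex body.

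Let $\alpha_k\in[0,\pi/2]$ be the inradius of $S_k$, with $\alpha_k=0$ if the interior is empty. Theorem 6 gives $\sum_{k\in I}\alpha_k\ge\pi$. We claim that

$$
\sum_jp_{kj}c_{kj}\le\cos\alpha_k .
\tag{9}
$$

This is clear if $\alpha_k=0$. Otherwise let $w$ be the center of a cap of radius $\alpha_k$ in $S_k$. For a unit vector $f\in T_k$, the cap lies in the hemisphere $\{\langle\cdot,f\rangle\le0\}$. Thus $\langle w,f\rangle\le-\sin\alpha_k$, and

$$
\|f+(\sin\alpha_k)w\|^2\le1-2\sin^2\alpha_k+\sin^2\alpha_k=\cos^2\alpha_k .
$$

Take $f_j=v_{kj}/c_{kj}$. By (7),

$$
\sum_jp_{kj}c_{kj}=\sum_jp_{kj}\langle u_{kj},f_j\rangle=\sum_jp_{kj}\big\langle u_{kj},f_j+(\sin\alpha_k)w\big\rangle\le\cos\alpha_k ,
$$

which proves (9).

The cosine is concave and decreasing on $[0,\pi/2]$. Summing (9) therefore gives

$$
\sum_{k\in I}\sum_jp_{kj}c_{kj}\le\sum_{k\in I}\cos\alpha_k\le\nu\cos\frac\pi\nu\le\nu\cos\frac\pi K\le\frac{\nu t}2 .
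$$

This contradicts (8). ∎

### A.4 Proof of Theorem 4 under (ii)

Let $i_k^-$ and $i_k^+$ index the leftmost and rightmost points of $A_k$ on the line. By Lemma 2, $A_k$ contains every index whose point lies between these two. So the clusters occupy disjoint intervals, and we number them from left to right.

The reduction and Step 1 above need only $\Delta-2h>3r$. Since $\Pi$ does not increase distances, (5) shows that for $k\ne l$ some original point of $A_k$ is more than $2r$ from all points of $A_l$. By monotonicity, we may take this point to be $i_k^-$ if $k<l$, and $i_k^+$ if $k>l$.

Hence, for any $i\in A_k$, the $K$ indices

$$
i_1^-,\dots,i_{k-1}^-,\ i,\ i_{k+1}^+,\dots,i_K^+
$$

have pairwise distances greater than $2r$. They lie in $K$ different blocks. The block of $i$ is thus the only block that avoids the other $K-1$ indices, and it is the same for all $i\in A_k$. So each cluster lies in one block. Since there are $K$ nonempty blocks, the partitions agree. ∎

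## B The algorithm DIA

The *cost* of a partition is the largest Euclidean diameter of its blocks. DIA returns a cheapest partition from a list. The list contains the one-block partition and the following candidates, each with at most $K$ blocks.

- **$d=1$.** Sort the sample. Find a cheapest partition into at most $K$ consecutive runs by dynamic programming.
- **$d\ge2$, $K\le4$.** For every choice of $K-2$ disjoint Euclidean lenses, take these as blocks. Split the remaining points by properly two-coloring a maximum spanning tree on them.
- **$d\ge2$, $K=5$.** Stop single linkage at $\min(n,20)$ groups. List all ways to merge these into at most five blocks.
- **$d\ge2$, $K\ge6$.** For each $M$ with $K\le M\le\min(n,2K)$, stop single linkage at $M$ groups. Weight each pair of groups by the diameter of its union. Find a matching with $M-K$ pairs whose largest weight is smallest, and merge those pairs.

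**Running time.** The first case takes time $O(Kn^2)$. The second has $O(n^{2K-4})$ choices, each taking time $O(n^2)$. In the last two cases, single linkage and the table of largest distances between the finest groups take time $O(n^2)$. For $K=5$ there remains a large but constant number of candidates. For $K\ge6$, each $M$ requires a binary search over $O(K^2)$ weights. Each step of the search computes a maximum matching in time $O(K^3)$ (Gabow, 1976).

**Proposition 1 (Recovery by DIA).** *Assume (3) and $\Delta-2h>C_{K,d}\,r$. Suppose that $\|z_i-z_j\|$ is a strictly increasing function of $\|x_i-x_j\|$, where $x_i\in\mathbb R^d$. Then DIA returns $\{A_1,\dots,A_K\}$.*

*Proof.* It suffices to find a candidate that costs no more than $\{A_k\}$. The output then has blocks of diameter at most $2r$ in feature space, and Theorem 4 applies.

If $d=1$, the clusters are consecutive runs by Appendix A.4.

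If $d\ge2$ and $K\le4$, Lemma 2 shows that one choice of lenses is $A_1,\dots,A_{K-2}$. The two-coloring is a cheapest split of the remaining points into at most two blocks (Asano et al., 1988). To see this, take two points of equal color at distance $D$. Their tree path has even length, and all its edges have length at least $D$. The path and the pair form an odd cycle, so every split into two blocks costs at least $D$.

If $d\ge2$ and $K\ge5$, put $t=2\cos(\pi/K)$, and join $i$ to $j$ when $\|z_i-z_j\|\le tr$. Points of different clusters are at least $\Delta-2r>tr$ apart. So each cluster is a union of connected components of this graph. These components form one of the single linkage partitions.

Suppose that a cluster contains $q\ge2$ components. Choose one point from each, and apply (4) to the vectors $(z_i-a_k)/r$. This gives $t^2<2q/(q-1)$.

For $K=5$ we have $t^2>5/2$, so $q\le4$ and there are at most $20$ components. The groups used by DIA therefore refine the clusters, and $\{A_k\}$ is on the list.

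For $K\ge6$ we have $t^2\ge3$, so $q\le2$. Let $M\le2K$ be the number of components. Then $\{A_k\}$ arises by merging $M-K$ disjoint pairs of components. The matching chosen by DIA has no larger maximum weight, and every unmatched group lies within a cluster. So this candidate costs no more than $\{A_k\}$. ∎

## C Impossibility of recovery (Proof of Theorem 1)

The construction has a parameter $\tau\in[0,1/K]$. Theorem 1 uses $\tau=0$, and Theorem 3 uses $\tau>0$.

**Discrete configurations.** We take at most $2K$ equally weighted *sites* and divide them into $K$ groups in two ways. Each group defines a component, which is uniform on the group and carries its total weight. Some groups also have an *extra point*, and a fraction $\tau$ of the component's mass is moved there.

The *Euclidean ratio* is the smallest distance between component means, divided by the largest distance from a mean to a support point of its component.

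*Case $d=1$ or $K\le3$.* On a line, take the sites $-2,0,2$ and $10j$ for $1\le j\le K-2$. The first grouping has the groups $\{-2,0\}$ and $\{2\}$, the latter with extra point $3$. The second has the groups $\{0,2\}$ and $\{-2\}$, the latter with extra point $-3$. All other groups are singletons. Both groupings have radius $1$ and Euclidean ratio $3+\tau$.

*Case $d\ge2$ and $K\ge4$.* Take the vertices of a regular $2K$-gon of side $2$. The two groupings are its two sets of $K$ disjoint sides. The extra point of a side is its midpoint plus the outward unit normal in the plane of the polygon.

Each component has radius $\sqrt{1+\tau^2}$. The means form a regular $K$-gon of circumradius $\cot(\pi/(2K))+\tau$. Since $2\sin(\pi/K)\cot(\pi/(2K))=2+2\cos(\pi/K)$, the Euclidean ratio is

$$
\frac{C_K+2\tau\sin(\pi/K)}{\sqrt{1+\tau^2}}\ge\Big(C_K+\frac{4\tau}K\Big)\Big(1-\frac{\tau^2}2\Big)\ge C_K+\frac{3\tau}{2K}.
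$$

Here we used $\sin(\pi/K)\ge2/K$, $\tau\le1/K$ and $C_K+4\tau/K\le5$.

In both cases, the Euclidean ratio is at least $C_{K,d}+3\tau/(2K)$. Also, some two sites $v,v'$ are together in the first grouping and apart in the second.

**Passing to the Gaussian kernel.** As in the lower bounds of Vankadara et al. (2021), we use narrow uniform bumps at a scale where the kernel is nearly linear. Replace each atom $y$ by the uniform distribution on the ball with center $sy$ and radius $s^2$. This gives $\Lambda,\Lambda'\in\mathcal P_K^2$ with all weights at least $1/(K+1)$.

For probability measures $P,Q$ supported within $O(s)$ of the origin, expanding the exponential gives, uniformly,

$$
\rho^2(P,Q)=\iint e^{-\|x-y\|^2/\zeta}\,d(P-Q)(x)\,d(P-Q)(y)=\frac2\zeta\Big\|\int x\,d(P-Q)\Big\|^2+O(s^4).
$$

Apply this to two components, and to a component and a point mass in its support. It follows that $\kappa(\Lambda)$ and $\kappa(\Lambda')$ converge to the Euclidean ratio as $s\to0$.

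**Coupling.** For each $i$, independently draw a uniform site $V_i$, a uniform point $U_i$ of the unit ball, and a coin with probability $\tau$ of heads. In either model, the label of $i$ is the group of $V_i$. If the coin shows heads and that group has an extra point $y$, the observation is $sy+s^2U_i$. Otherwise it is $sV_i+s^2U_i$. This produces the correct law in each model.

Suppose that no coin shows heads and that both $v$ and $v'$ are drawn. Then the two samples are identical and their planted partitions differ. An algorithm run with the same internal randomness on both samples fails on at least one. This event has probability at least $(1-\tau)^n(1-2e^{-n/(2K)})$. Therefore

$$
\max\{\mathbb P_\Lambda(\text{failure}),\mathbb P_{\Lambda'}(\text{failure})\}\ge(1-\tau)^n\Big(\frac12-e^{-n/(2K)}\Big).
\tag{10}
$$

For Theorem 1, take $\tau=0$ and $s$ small. Then $\Lambda\ne\Lambda'$ and $m(\Lambda)=m(\Lambda')$, and both ratios exceed $C_{K,d}-\epsilon$. ∎

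## D Sufficient conditions for consistency (Proofs of Lemma 1 and Theorem 2)

### D.1 Proof of Lemma 1

The map $\phi$ is $\sqrt{2/\zeta}$-Lipschitz. Hence $\|\mu_{\psi_x}-\phi(x)\|\le\beta\sqrt{2d/\zeta}$ for all $x$.

Given the labels, the average of $\phi(x_i)$ over $A_k$ has mean $\mu_{\gamma_k}$ and mean squared error at most $1/|A_k|$. Since $|A_k|\to\infty$ almost surely, $\rho(\widehat\gamma_{k,\sigma^*},\gamma_k)\to0$ in probability.

By the triangle inequality, $\widehat r_n-\max_i\|\phi(x_i)-\mu_{\gamma_{\sigma^*(i)}}\|\to0$ in probability. The maximum tends to $r(\Lambda)$ almost surely, because $\phi$ is continuous and every neighborhood of a support point has positive mass. So $\widehat r_n\to r(\Lambda)$ in probability.

If (2) holds, then $\Delta(\Lambda)\ge c\,r(\Lambda)+\epsilon$. Conversely, if $\Delta(\Lambda)>c\,r(\Lambda)$, then (2) holds with $\epsilon$ equal to half the difference. ∎

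### D.2 Proof of Theorem 2(b)

Take $z_i=\phi(x_i)$, $a_k=\mu_{\gamma_k}$, $r=r(\Lambda)$ and $\Delta=\Delta(\Lambda)$. Then (3) holds almost surely. Put $\delta=\theta/2$. By Proposition 1, DIA succeeds if all clusters are nonempty and $h<\delta r$.

It is known that a random convex hull in fixed dimension approaches the mean at rate $1/n$ (Hayakawa et al., 2023; Hayakawa, 2026). We prove the version needed here by the leave-one-out argument of Gärtner and Welzl (2001).

Fix $k$ and put $Y_i=(\Pi z_i-a_k)/r$. These vectors lie in a fixed space of dimension at most $K-1$. Given $\sigma^*(i)=k$, the vector $Y_i$ has mean zero and norm at most one. For a set $S$ of indices, let

$$
D(S)=\operatorname{dist}\big(0,\operatorname{conv}\{Y_i:i\in S,\ \sigma^*(i)=k\}\big),
$$

with $D(S)=\infty$ if the hull is empty.

Condition on the first $b$ labelled observations, and suppose that $\delta\le D([b])<\infty$. Write the nearest point of the hull as $D([b])\,w$, where $w$ is a unit vector. Markov's inequality for $1+\langle Y_{b+1},w\rangle$ gives

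$$
\mathbb P\big(\langle Y_{b+1},w\rangle<\delta\ \big|\ \sigma^*(b+1)=k\big)\ge\frac{\delta}{1+\delta}\ge\frac\theta3 .
$$

Any such observation strictly decreases $D$. If $D([b])=\infty$, every observation with label $k$ decreases $D$. Thus

$$
\mathbb P\big(D([b+1])<D([b])\big)\ge\frac{\lambda_{\min}\theta}{3}\,\mathbb P\big(D([b])\ge\delta\big).
$$

By Carathéodory's theorem, the nearest point of a nonempty hull is a convex combination of at most $K$ of the $Y_i$. So at most $K$ of the $b+1$ observations increase $D([b+1])$ when removed individually. By exchangeability, the left side above is at most $K/(b+1)$.

Choosing $b=\lfloor9K/(\lambda_{\min}\theta)\rfloor$ gives $\mathbb P(D([b])\ge\delta)\le1/3$. Now take $\lfloor n/b\rfloor$ disjoint batches of size $b$ from the sample. If $D([n])\ge\delta$, then $D\ge\delta$ on every batch. By independence,

$$
\mathbb P\big(D([n])\ge\delta\big)\le3^{-\lfloor n/b\rfloor}\le3\exp\Big(-\frac{n\lambda_{\min}\theta}{9K}\Big).
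$$

A union bound over $k$ completes the proof. ∎

### D.3 Proof of Theorem 2(a)

Lemma 1 gives $\kappa(\Lambda)>C_{K,d}$, so the claim for DIA follows from part (b).

For CTR, Lemma 1 shows that, with probability tending to one, all planted clusters are nonempty and

$$
\min_{k\ne l}\rho(\widehat\gamma_{k,\sigma^*},\widehat\gamma_{l,\sigma^*})>C_{K,d}\,\widehat r_n>0 .
$$

On this event, apply Theorem 4 with $z_i=\mu_{\psi_{x_i}}$, with $a_k$ the mean of these vectors over $A_k$, and with $r=\widehat r_n$. Here $h=0$. If $d=1$, the monotonicity required in (ii) follows from (1).

The k-center objective of the planted partition is $\widehat r_n$. So every minimizer has at most $K$ blocks, each of diameter at most $2\widehat r_n$. By Theorem 4 it is the planted partition. ∎

## E Necessary sample size (Proof of Theorem 3)

Use the construction of Appendix C with $\tau=K\theta\le1/K$. The Euclidean ratio is at least $C_{K,d}+3\theta/2$. For small $s$, both $\kappa(\Lambda)$ and $\kappa(\Lambda')$ therefore exceed $C_{K,d}+\theta$.

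Since $\tau\le1/2$, we have $(1-\tau)^n\ge e^{-2Kn\theta}$. For $n\ge3K$ we have $\frac12-e^{-n/(2K)}\ge\frac12-e^{-3/2}>\frac14$. The claim follows from (10). ∎

## F Estimation and identifiability (Proof of Theorem 5)

By Lemma 1 and Theorem 2, $\widehat\sigma=\sigma^*$ up to relabelling with probability tending to one. On that event, since $\rho\le\sqrt2$,

$$
W_1(\widehat\Lambda_n,\Lambda)\le\max_k\rho(\widehat\gamma_{k,\sigma^*},\gamma_k)+\sqrt2\sum_k\Big|\frac{|A_k|}n-\lambda_k\Big| .
$$

The right side tends to zero in probability, by Lemma 1 and the law of large numbers.

Suppose that $m(\Lambda)=m(\Lambda')$ and that both ratios exceed $C_{K,d}$. The estimator has the same law in both models, so it converges in probability to both $\Lambda$ and $\Lambda'$. Hence $\Lambda=\Lambda'$. This proves identifiability for $c\ge C_{K,d}$. For $c<C_{K,d}$, Theorem 1 gives two distinct members of the class with the same mixture distribution. ∎
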